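# A Short Proof That Fourier Hashing Is Locality Sensitive for Soft Set Containment Search

Claude

*Autonomous unpublished manuscript*

## Abstract

FourierHashNet (Roy, Agarwal, Chakrabarti, Dasgupta and De, NeurIPS 2023) indexes the asymmetric hinge distance by applying random hyperplanes to importance-sampled Fourier features. Its main theorem says that this gives an asymmetric locality sensitive hash (ALSH) once the frequency cutoff and the sample count are large enough. We give a short, elementary proof. The original argument perturbs arccos and assumes that this function is Lipschitz. We instead expand the cosine around the mean angle between the feature vectors. This needs no Lipschitz assumption, and it gives a sample bound that is linear, rather than quadratic, in the inverse similarity gap. The published theorem follows as a corollary. Its Lipschitz assumption cannot hold literally, and we show separately that its sample bound is false if the Lipschitz constant is read as an arbitrary finite number. Our theorem repairs this defect.

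## 1 Introduction

In soft set containment search, a query set and each document set are encoded as vectors $q,x\in\mathbb R^K$. Containment is modeled by the coordinatewise inequality $q\le x$, as in order embeddings [12]. Documents are ranked by the **hinge distance**

$$d(q,x)=\sum_{k=1}^K [q_k-x_k]_+ . \tag{1}$$

Roy et al. [10] turn (1) into a bounded *dominance similarity*, estimate it with sampled Fourier features, and hash the features with a random hyperplane. Their Theorem 3.2 states that similar pairs then collide more often than dissimilar ones.

**Our goal** We seek a short proof of this theorem for the same hash, the same sampling distribution and the same parameter ranges.

**Prior work and its limitations** The only earlier proof we know is the original one [10, Appendix D, Eqs. (27)–(97)]. It controls two errors. The error from discarding high frequencies is written as a convolution with a sinc kernel and split into eight integrals. The error from sampling is passed through arccos using a Lipschitz constant, although arccos has unbounded slope. A final mean value estimate compares both errors with the gap between two arccosines.

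### 1.1 Our contributions

**A sampling bound without derivatives of arccos** The collision probability is an affine function of the mean angle $\mathbb E\Theta$ between the feature vectors. We show in a few lines that $\cos\mathbb E\Theta$ is within $2/N$ of $\mathbb E\cos\Theta$, where $N$ is the number of sampled frequencies. This replaces both the Lipschitz step and the mean value step.

**A truncation bound without cases** We integrate the tail of the explicit Fourier transform. One integration by parts suffices.

**A stronger guarantee** Together, these bounds show that a fixed increasing function of the collision probability approximates the similarity. The ALSH property is immediate, under weaker conditions than the original proof requires.

The whole proof is in Appendices C.1–C.3, and C.4 derives the published parameter ranges. The counterexample in C.5 is not used in the proof.

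## 2 Preliminaries

**Notation** Queries and documents range over $\mathcal Q,\mathcal X\subseteq\mathbb R^K$. Let $D=\sup_{q,x}\|q-x\|_\infty$, fix $T>D$, and write $\iota=\sqrt{-1}$. The dominance similarity is

$$\operatorname{sim}(q,x)=\sum_{k=1}^K s(q_k-x_k)=KT-d(q,x),\qquad s(t)=\begin{cases}T-[t]_+,&|t|\le T,\\ 0,&|t|>T.\end{cases} \tag{2}$$

Integration by parts gives the Fourier transform

$$S(\omega):=\frac1{2\pi}\int s(t)e^{-\iota\omega t}\,dt=\frac1{2\pi}\left(\frac{Te^{\iota\omega T}}{\iota\omega}+\frac{1-e^{-\iota\omega T}}{\omega^2}\right). \tag{3}$$

Put $a(\omega)=|\operatorname{Re}S(\omega)|+|\operatorname{Im}S(\omega)|$ and

$$f_t(\omega):=\operatorname{Re}\big(S(\omega)e^{\iota\omega t}\big)=\frac1{2\pi}\left(\frac{T\sin\omega(T+t)}{\omega}+\frac{\cos\omega t-\cos\omega(T-t)}{\omega^2}\right). \tag{4}$$

Both functions are even in $\omega$, and $|f_t|\le|S|\le a$. We write $W$ for the frequency cutoff, called $\omega_{\max}$ in [10], and set $I=\int_{-W}^W a(\omega)\,d\omega$.

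### 2.1 Locality sensitive hashing

Fix $S_0>0$ and $c<1$, and let $\gamma=(1-c)S_0$ be the similarity gap. Call $(q,x)$ *near* if $\operatorname{sim}(q,x)\ge S_0$, and *far* if $\operatorname{sim}(q,x)\le cS_0$.

**Definition 2.1** (ALSH [7]). A jointly random pair of maps $(g,h)$ is an $(S_0,cS_0,p_1,p_2)$-ALSH if $p_1>p_2$ and the collision probability $P(q,x)=\Pr[g(q)=h(x)]$ is at least $p_1$ on near pairs and at most $p_2$ on far pairs.

We assume that both kinds of pair exist. Otherwise there is nothing to separate (see the remark in Appendix C.3).

We use the random hyperplane identity [3, 2]. If nonzero vectors $u,v$ make an angle $\theta$ and $\mathbf w$ is a standard Gaussian vector, then

$$\Pr[\operatorname{sign}(\mathbf w^\top u)=\operatorname{sign}(\mathbf w^\top v)]=1-\theta/\pi. \tag{5}$$

### 2.2 The Fourier hash

Draw independent frequencies $\omega_k^j$, for $1\le j\le M$ and $1\le k\le K$, from the density $a/I$ on $[-W,W]$. The feature vectors $F_q,F_x\in\mathbb R^{4MK}$ have one block for each frequency $\omega=\omega^j_k$. With $\rho+\iota\sigma=S(\omega)/a(\omega)$, the blocks are

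$$\begin{aligned}
F_q:&\quad \sqrt I\,\Big[\operatorname{sign}(\rho)\sqrt{|\rho|}\,(\cos\omega q_k,\ \sin\omega q_k),\ \ \operatorname{sign}(\sigma)\sqrt{|\sigma|}\,(-\sin\omega q_k,\ \cos\omega q_k)\Big],\\
F_x:&\quad \sqrt I\,\Big[\sqrt{|\rho|}\,(\cos\omega x_k,\ \sin\omega x_k),\ \ \sqrt{|\sigma|}\,(\cos\omega x_k,\ \sin\omega x_k)\Big].
\end{aligned}$$

These are the features of [10], with each block normalized by the density of its own frequency, as in Eqs. (27) and (41) there. A hash bit is

$$g(q)=\operatorname{sign}(\mathbf w^\top F_q),\qquad h(x)=\operatorname{sign}(\mathbf w^\top F_x),$$

where $\mathbf w$ is an independent standard Gaussian vector. Probabilities are over both $\mathbf w$ and the frequencies.

Let $t_k=q_k-x_k$. Each block has squared norm $I$, because $|\rho|+|\sigma|=1$. Corresponding blocks have inner product $I(\rho\cos\omega t_k-\sigma\sin\omega t_k)=If_{t_k}(\omega)/a(\omega)$. Hence the angle $\Theta$ between $F_q$ and $F_x$ satisfies

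$$\cos\Theta=\frac1{MK}\sum_{j,k}\frac{f_{t_k}(\omega_k^j)}{a(\omega_k^j)},\qquad \mathbb E\cos\Theta=\frac1{KI}\sum_k\int_{-W}^W f_{t_k}(\omega)\,d\omega. \tag{6}$$

### 2.3 Problem statement

Theorem 3.2 of [10] assumes that arccos is Lipschitz with constant $L$. It concludes that $(g,h)$ is an $(S_0,cS_0,p_1,p_2)$-ALSH for some $p_1,p_2$ whenever

$$W>\frac{4KL}{\pi\gamma}\left(6+\frac{2T}{T-D}\right) \tag{7}$$

and

$$M>\left(\frac{4L}{\gamma}\right)^2KI. \tag{8}$$

**What must a new proof cover?** Two points need care.

First, no finite $L$ is a Lipschitz constant for arccos on $[-1,1]$. Restricting to the values of $\cos\Theta$ does not help, because these tend to $1$ as the frequencies tend to $0$. A useful proof must replace the assumption by one that can hold.

Second, the original proof bounds the sampling error by $L/(\pi\sqrt{KM})$ in its Eq. (40), but uses $L/(\pi\sqrt{KIM})$ in its Eq. (46). With the former bound, that argument calls for

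$$M>\left(\frac{4L}{\gamma}\right)^2KI^2 \tag{9}$$

in place of (8). We treat both the printed condition (8) and the corrected condition (9).

## 3 The ALSH guarantee via the mean angle

**Overview of our approach** The proof is the chain

$$\operatorname{sim}(q,x)\ \approx\ KI\,\mathbb E\cos\Theta\ \approx\ KI\cos\mathbb E\Theta\ =\ -KI\cos\big(\pi P(q,x)\big).$$

The last expression increases with $P$, so it is enough to bound the errors in the two approximations.

### 3.1 Effect of the frequency cutoff

**Proposition 3.1.** (Proven in Appendix C.1) For $|t|<T$ and $W>0$,

$$\left|s(t)-\int_{-W}^W f_t(\omega)\,d\omega\right|\le\frac{2}{\pi W}\left(1+\frac{T}{T+t}\right).$$

### 3.2 Effect of sampling

An average of $[-1,1]$-valued variables has small variance when its mean is close to $\pm1$. This offsets the steepness of arccos there, and gives a bound that holds for every value of the mean.

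**Proposition 3.2.** (Proven in Appendix C.2) Let $Z$ be the average of $N$ independent random variables with values in $[-1,1]$, and let $\Theta=\arccos Z$. Then

$$|\cos\mathbb E\Theta-\mathbb E\cos\Theta|\le 2/N.$$

### 3.3 Main result

**Theorem 3.3.** (Proven in Appendix C.3) For all $W>0$, $M\ge1$, $q\in\mathcal Q$ and $x\in\mathcal X$,

$$\big|\operatorname{sim}(q,x)+KI\cos(\pi P(q,x))\big|\ \le\ \varepsilon:=\frac{2K}{\pi W}\left(1+\frac{T}{T-D}\right)+\frac{2I}{M}. \tag{10}$$

In particular, if

$$W>\frac{8K}{\pi\gamma}\left(1+\frac{T}{T-D}\right)\qquad\text{and}\qquad M\ge\frac{8I}{\gamma}, \tag{11}$$

then $(g,h)$ is an $(S_0,cS_0,p_1,p_2)$-ALSH with

$$p_1=1-\frac1\pi\arccos\frac{S_0-\varepsilon}{KI},\qquad p_2=1-\frac1\pi\arccos\frac{cS_0+\varepsilon}{KI}.$$

Condition (11) asks for $MK\ge 8KI/\gamma$ frequencies in total, whereas (9) asks for $MK>(4LKI/\gamma)^2$.

### 3.4 Recovering the published parameter ranges

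**Corollary 3.4.** (Proven in Appendix C.4) Let $L\ge1$ be any real number, and suppose that (7) holds. Then $(g,h)$ is an $(S_0,cS_0,p_1,p_2)$-ALSH for some $p_1,p_2$ in each of the following cases:

- **(a)** the printed condition (8) holds and $L^2\ge\gamma/(2K)$;
- **(b)** the corrected condition (9) holds.

The requirement $L^2\ge\gamma/(2K)$ is automatic if $D\le2$, for example for embeddings in $[-1,1]^K$.

Part (a) contains Theorem 3.2 of [10] as printed. The Lipschitz assumption there would force $L$ to exceed every real number, and we retain only the attainable requirement $L^2\ge\max\{1,\gamma/(2K)\}$. Part (b) is the statement that the original calculation supports, now with no Lipschitz assumption.

The requirement on $L$ in part (a) cannot simply be dropped.

**Proposition 3.5.** (Proven in Appendix C.5) For every real $L\ge1$, there is an instance with $K=M=1$ that satisfies (7) and (8), in which a far pair has a larger collision probability than a near pair.

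## 4 Conclusion

The ALSH property of FourierHashNet follows from one tail integral and one second-order expansion of the cosine. Only the tail integral uses the form of the hinge distance. Proposition 3.2 applies to any random hyperplane hash whose query and document features consist of independently sampled pairs of blocks of a common fixed norm.

## References

[1] F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35:246–254, 1948.

[2] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[3] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[4] M. He, F. He, F. Liu, and X. Huang. Random Fourier features for asymmetric kernels. arXiv:2209.08461, 2022.

[5] X. Li and P. Li. SignRFF: Sign random Fourier features. In *NeurIPS*, 2022.

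[6] K. Nair, I. Roy, S. Chakrabarti, A. Dasgupta, and A. De. Exchangeability of GNN representations with applications to graph retrieval. In *ICLR*, 2026.

[7] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. In *ICML*, 2015.

[8] M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In *NIPS*, 2009.

[9] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[10] I. Roy, R. Agarwal, S. Chakrabarti, A. Dasgupta, and A. De. Locality sensitive hashing in Fourier frequency domain for soft set containment search. In *NeurIPS*, 2023.

[11] A. J. Smola. One-bit estimators via the balanced fast Johnson–Lindenstrauss transform. arXiv:2611.35730, 2026.

[12] I. Vendrov, R. Kiros, S. Fidler, and R. Urtasun. Order-embeddings of images and language. In *ICLR*, 2016.

# Appendix

## A Limitations of our work

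**(1)** As in the original proof, the guarantee concerns one untrained hash bit, averaged over the frequencies. It is not a statement about a fixed draw of frequencies or about the trained hashing network.

**(2)** We do not claim that the conditions in (11) are optimal.

## B Further discussion on related work

**Ingredients from FourierHashNet** The construction, the transform (3), the representation (6) and the separation of truncation error from sampling error are due to Roy et al. [10]. They also use the classical integration by parts bound for a sine integral, within their convolution argument. We derive everything we need directly.

**Fourier features and hashing** Random Fourier features were introduced by Rahimi and Recht [9]. Raginsky and Lazebnik [8] and Li and Li [5] turn them into binary codes for symmetric kernels. He et al. [4] approximate asymmetric kernels whose spectral measure has finite total mass. That condition fails here, since $|S(\omega)|$ decays like $1/|\omega|$. Nair et al. [6] give a later LSH framework for graph relevance measures, including subgraph matching.

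**The mean angle** Proposition 3.2 is a non-asymptotic use of two classical statistical ideas: the variance-stabilizing angular transformation (see Anscombe [1]) and the second-order delta method. The closest use in hashing that we know is by Smola [11]. For sparse sign projections, he notes that the first-order Taylor term of the angle averages to zero, leaving a second-order bias. We use no result from these works.

## C Proofs of the technical results

### C.1 Proof of Proposition 3.1

Let $b=T+t>0$. Recall Dirichlet's integrals

$$\int_0^\infty\frac{\sin b\omega}{\omega}\,d\omega=\frac\pi2,\qquad \int_0^\infty\frac{1-\cos r\omega}{\omega^2}\,d\omega=\frac{\pi|r|}2\quad(r\in\mathbb R).$$

Applied to (4), they give $2\int_0^\infty f_t=\frac12\big(T+|T-t|-|t|\big)=s(t)$. The error to be bounded is therefore $2\int_W^\infty f_t$. Integrating the sine term by parts,

$$2\int_W^\infty f_t\,d\omega=\frac{T}{\pi b}\int_W^\infty\frac{\cos bW-\cos b\omega}{\omega^2}\,d\omega+\frac1\pi\int_W^\infty\frac{\cos\omega t-\cos\omega(T-t)}{\omega^2}\,d\omega .$$

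Each integral on the right has absolute value at most $2/W$. ∎

### C.2 Proof of Proposition 3.2

Write $Z=\frac1N\sum_iY_i$ and $\mathbb EZ=\cos\theta$, with $\theta\in[0,\pi]$. If $\sin\theta=0$, then $Z$ is almost surely constant and the claim is clear. Otherwise, independence and Cauchy–Schwarz give

$$\operatorname{Var}Z\le\frac1{N^2}\sum_i\big(1-(\mathbb EY_i)^2\big)\le\frac{1-(\mathbb EZ)^2}{N}=\frac{\sin^2\theta}{N}.$$

The sine is concave and nonnegative on $[0,\pi]$. The area under it between $\theta$ and $\Theta$ is thus at least that of a triangle of height $\sin\theta$:

$$|Z-\mathbb EZ|=\left|\int_\theta^\Theta\sin u\,du\right|\ge\tfrac12|\Theta-\theta|\sin\theta .$$

Hence $\operatorname{Var}\Theta\le\mathbb E(\Theta-\theta)^2\le4/N$. Now expand the cosine at $\mathbb E\Theta$. The linear term has mean zero and $|\cos''|\le1$, so

$$|\mathbb E\cos\Theta-\cos\mathbb E\Theta|\le\tfrac12\operatorname{Var}\Theta\le 2/N.\qquad∎$$

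### C.3 Proof of Theorem 3.3

By (6), Proposition 3.1 for each $t_k$, and Proposition 3.2 with $N=MK$,

$$|\operatorname{sim}(q,x)-KI\,\mathbb E\cos\Theta|\le\frac{2K}{\pi W}\left(1+\frac T{T-D}\right),\qquad KI\,|\mathbb E\cos\Theta-\cos\mathbb E\Theta|\le\frac{2I}M. \tag{12}$$

Averaging (5) over the frequencies gives $P=1-\mathbb E\Theta/\pi$, so $\cos\mathbb E\Theta=-\cos\pi P$. This proves (10).

Under (11) we have $\varepsilon<\gamma/2$. For any far pair and any near pair, (10) then gives

$$-KI\cos\pi P_{\rm far}\ \le\ cS_0+\varepsilon\ <\ S_0-\varepsilon\ \le\ -KI\cos\pi P_{\rm near}.$$

All four numbers lie in $[-KI,KI]$. Applying the strictly increasing map $y\mapsto1-\frac1\pi\arccos\frac{y}{KI}$ yields $P_{\rm far}\le p_2<p_1\le P_{\rm near}$. ∎

*Remark.* If near or far pairs do not exist, the ALSH property holds for all $W$ and $M$. Indeed, $\operatorname{Re}S$ and $\operatorname{Im}S$ are nonzero analytic functions, so $|S|<a$ almost everywhere. By (6), $|\cos\Theta|$ is bounded by a random variable that is almost surely below $1$ and does not depend on the pair. All collision probabilities therefore lie in some $[\eta,1-\eta]$ with $\eta>0$, and $(p_1,p_2)=(1,1-\eta)$ or $(\eta,0)$ works.

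### C.4 Proof of Corollary 3.4

Since $L\ge1$, condition (7) implies the first condition in (11). It remains to check that $M\ge8I/\gamma$.

**(a)** Condition (8) reads $M>\frac{8I}\gamma\cdot\frac{2KL^2}\gamma$, and the second factor is at least $1$ by assumption.

**(b)** By (12), all similarities lie in $[0,KI+\gamma/4]$. A near and a far pair differ in similarity by at least $\gamma$, so $\gamma\le\frac43KI$. Condition (9) gives $M>\frac{8I}\gamma\cdot\frac{2KI}\gamma\ge\frac{8I}\gamma$.

Finally, all similarities lie in $[K(T-D),KT]$, so $\gamma\le KD$. Thus $\gamma/(2K)\le1$ when $D\le2$. ∎

### C.5 Proof of Proposition 3.5

We first show that with one sample the collision probability is not monotone in the similarity. We then rescale until (8) permits one sample.

Take $T=K=M=1$ and $t=q-x\in[0,\frac12]$. By (5) and (6), the collision probability is

$$P_W(t)=\frac12+\frac1{\pi^2I}\int_0^W2\pi a(\omega)\arcsin\frac{f_t(\omega)}{a(\omega)}\,d\omega .$$

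**The limit of a large cutoff** Define

$$A(\psi)=|\sin\psi|+|\cos\psi|,\qquad H(\phi,\psi)=A(\psi)\arcsin\frac{\sin\phi}{A(\psi)} .$$

Since $A\ge1$, the function $H$ is continuous and is 1-Lipschitz in $\phi$. By (3) and (4), as $\omega\to\infty$,

$$2\pi\omega\,a(\omega)=A(\omega)+O(1/\omega),\qquad 2\pi\omega f_t(\omega)=\sin((1+t)\omega)+O(1/\omega).$$

The function arcsin is $\frac12$-Hölder on $[-1,1]$. So the integrand in $P_W$ equals $H((1+t)\omega,\omega)/\omega$ plus a remainder that is continuous in $t$ and is $O((1+\omega)^{-3/2})$ uniformly in $t$.

Fix $0<\alpha<\beta$, and put $t_u=\frac13+u/W$. By dominated convergence, the remainders at $t_\alpha$ and $t_\beta$ cancel in the limit $W\to\infty$. Substituting $\omega=Wv$,

$$\pi^2I\,[P_W(t_\beta)-P_W(t_\alpha)]=\int_0^1\frac{H(\frac43Wv+\beta v,\,Wv)-H(\frac43Wv+\alpha v,\,Wv)}{v}\,dv+o(1).$$

As a function of $(v,\psi)$ with $\psi=Wv$, this integrand is bounded by $\beta-\alpha$, continuous for $v>0$, and $\frac{3\pi}2$-periodic in $\psi$. In the limit it may be replaced by its mean $\langle\cdot\rangle$ over a period of $\psi$. To see this, discard a short interval at $v=0$, cut the rest into periods, and use uniform continuity.

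Let $B(u)=\langle H(\frac43\psi+u,\psi)\rangle$. This function is Lipschitz, and $B(0)=0$ by oddness in $\psi$. Therefore

$$\lim_{W\to\infty}\pi^2I\,[P_W(t_\beta)-P_W(t_\alpha)]=\int_0^1\frac{B(\beta v)-B(\alpha v)}v\,dv=\int_\alpha^\beta\frac{B(u)}u\,du. \tag{13}$$

**The function $B$ is not zero** Write $\arcsin z=\sum_{n\ge0}b_nz^{2n+1}$. All $b_n$ are positive, and the series converges uniformly on $[-1,1]$. Substituting $\phi=\frac43\psi+u$ and using that $H$ is odd in $\phi$,

$$\int_0^{2\pi}B(u)\sin3u\,du=\sum_{n\ge1}b_n\,\big\langle A(\psi)^{-2n}\cos4\psi\big\rangle\int_0^{2\pi}\sin^{2n+1}\phi\,\sin3\phi\,d\phi .$$

The last integral is $-\pi4^{-n}\binom{2n+1}{n-1}<0$. Both $A^{-2n}$ and $\cos4\psi$ are even, $\frac\pi2$-periodic and strictly decreasing on $[0,\frac\pi4]$, and $\cos4\psi$ has mean zero. Their product thus has positive mean. The sum is negative, so $B\not\equiv0$.

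**Choice of the instance** Since $B(u+\pi)=-B(u)$, the function $B$ has a nonconstant $2\pi$-periodic primitive $G$. Normalize it to have minimum $0$. Choose zeros $0<\alpha<\beta$ of $G$ with $\beta-\alpha>40L/\pi$, which exceeds a full period. Then

$$\int_\alpha^\beta \frac{B(u)}u\,du=\int_\alpha^\beta \frac{G(u)}{u^2}\,du>0 .$$

By (13), we can fix $W$ so large that $t_\beta\le\frac12$ and $P_W(t_\beta)>P_W(t_\alpha)$. Set

$$\mathcal Q=\{0\},\qquad \mathcal X=\{-t_\alpha,-t_\beta\},\qquad S_0=1-t_\alpha,\qquad cS_0=1-t_\beta .$$

The far pair collides more often than the near pair. Condition (7) holds, because $D\le\frac12$ and $W\gamma=\beta-\alpha>40L/\pi$.

**Rescaling** Multiply the embeddings, $T$ and $S_0$ by $\lambda>0$, and divide $W$ by $\lambda$. The transform becomes $\lambda^2S(\lambda\omega)$. The collision probabilities and condition (7) are unchanged, while $I$ and $\gamma$ are both multiplied by $\lambda$. The right side of (8) is therefore divided by $\lambda$. For large $\lambda$ it is less than $M=1$, so (8) holds too. ∎
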